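# Universality of Generalized Engression by Reweighting a Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider representing the conditional distribution of a continuous, discrete or mixed-type outcome by a continuous generator followed by a fixed link. Shen, Guo and Bach (2026) proved that this is possible under positivity and continuity conditions, by lifting the discrete part of the outcome to a regular multivariate latent density. We give a short, self-contained proof of their theorem that needs no such density. We draw a polygonal curve through the cells of the link and reweight a scalar Gaussian variable along it, so that one elementary lemma handles every outcome type. The proof applies to any surjective link. With a space-filling curve, the same lemma also gives a stronger theorem, in which the noise is scalar and the conditional density need only be continuous in the covariates.

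## 1 Introduction

A generative regression model describes an outcome $Y$ by a rule that produces it from covariates $X$ and independent noise $\varepsilon$. In engression (Shen and Meinshausen, 2025) the rule is a neural network $g$. Generalized engression (Shen et al., 2026) adds a link $h$ chosen for the type of the outcome, such as the sign for binary labels or the rank vector for rankings. Apart from a perturbation used in training, the model is

$$
Y=h\big(g(X,\varepsilon)\big).
$$

A basic question is which conditional distributions have this form. For measurable $g$, the answer comes from noise outsourcing (Kallenberg, 1997). Uniform approximation by neural networks, however, calls for a continuous $g$. The main theorem of Shen et al. (2026, Theorem 4) provides one for mixed-type outcomes, with their Theorems 1 and 3 as the purely continuous and purely discrete cases.

The difficulty lies in the discrete part. The link divides the latent space into cells, one for each discrete value. A continuous generator cannot jump from one cell to another, and on its way it may have to cross a third. The probability spent in transit must be accounted for exactly, at every value of the covariates. The original proof does this by designing a positive continuous density on the whole latent space with a prescribed mass in each cell.

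This paper fixes the route first and adjusts the speed afterwards. Take a curve that spends some time in every cell, and let $r(d)$ be the probability that it is in cell $d$ at a standard Gaussian time. To give that cell probability $\pi(d)$ instead, multiply the Gaussian density by $\pi(d)/r(d)$ at all times when the curve is in the cell. This counts every crossing automatically. The reweighted density is discontinuous in general, but its quantile function is continuous, which is all the generator needs.

Section 2 recalls the setting and earlier work, and Section 3 states the reweighting lemma. Section 4 gives the universality theorem and its extension to scalar noise, and Section 5 concludes. The complete proof of the theorem of Shen et al. is in Appendices A.1 and A.2. The rest of the appendix serves only the extension.

## 2 Background

### 2.1 Outcomes and links

Let $\mathcal X$ be a metric space with a $\sigma$-finite Borel measure $\nu$. The outcome is $Y=(W,D)\in\mathcal Y=\mathbb R^{k_1}\times\mathcal D$, where $\mathcal D\subseteq\mathbb R^{k_2}$ is finite and $k=k_1+k_2\ge1$. Either block may be absent, with $\mathbb R^0$ read as a single point of unit mass. The link is

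$$
h(w,z)=(w,h_D(z)),
$$

where $h_D:\mathbb R^{k_2}\to\mathcal D$ is Borel measurable. Its *cells* are the sets $A_d=h_D^{-1}(\{d\})$.

Let $\mu$ be the product of Lebesgue measure on $\mathbb R^{k_1}$ and counting measure on $\mathcal D$. We write $p_d(x,w)$ for the density of $(X,W,D)$ with respect to $\nu\otimes\mu$, and

$$
f_j(x,w_{\le j})=\int\sum_{d\in\mathcal D}p_d(x,w)\,dw_{j+1}\cdots dw_{k_1},\qquad 0\le j\le k_1,
$$

for the density of $(X,W_1,\dots,W_j)$. Throughout, $\xi$ is a scalar standard Gaussian variable, with density $\phi$ and distribution function $\Phi$.

### 2.2 Constructions of continuous generators

For a Euclidean outcome, the classical generator is the inverse of the transformation of Rosenblatt (1952), which draws one coordinate at a time by conditional quantiles. Its continuity is discussed by Llorens-Terrazas and Meitz (2026, Appendix A.2) and proved by Shen et al. (2026, Lemma 3 and Theorem 1).

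For a discrete outcome, Shen et al. introduce regular positive latent lifts. They place a box inside each cell and a bump density on each box. They add a Gaussian background, with a covariate-dependent weight small enough to leave positive weights for the bumps. After checking the cell masses and the regularity of every sequential marginal, they apply the multivariate Euclidean theorem to the resulting density. The mixed case composes the two generators. We know of no other proof of their theorem. In related work on continuous and binary outcomes, Hwang et al. (2026, Assumption 3.1) take a continuous representation as a hypothesis.

Reduction to one dimension is an older idea. Blumenthal and Corson (1970, 1972) represent weakly continuous families of fully supported laws on a compact, connected, locally connected metric space by random continuous maps, by passing to laws on an interval. See also Kifer (1986), and Jost et al. (2015) for an account and for an approach by optimal transport. This is the closest precedent for our strategy, although it concerns a compact target and involves no link. Space-filling curves are combined with inverse distribution functions by Gerber and Chopin (2015), and space-filling networks are used for approximate generation from scalar noise by Perekrestenko et al. (2020). Our proofs invoke none of these results.

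## 3 Reweighting a scalar Gaussian variable

Suppose that a fixed map $\psi$ turns $\xi$ into a variable with a positive density $r$. To obtain another density $\pi_\theta$ from the same map, we replace the density $\phi$ of its input by

$$
q_\theta(t)=\phi(t)\,\frac{\pi_\theta(\psi(t))}{r(\psi(t))}.\tag{1}
$$

This is the usual change of measure of importance sampling. The next lemma combines it with inverse transform sampling and shows that the result is continuous in the parameter.

**Lemma 1 (Reweighting).** *Let $\Theta$ be a metric space and $(S,m)$ a $\sigma$-finite measure space. Let $\psi:\mathbb R\to S$ be measurable, and suppose that $\psi(\xi)$ has a density $r:S\to(0,\infty)$ with respect to $m$. Let $\pi_\theta:S\to(0,\infty)$, $\theta\in\Theta$, be probability densities with respect to $m$ such that $\theta\mapsto\pi_\theta(y)$ is continuous for each $y$.*

*Then there is a continuous map $T:\Theta\times\mathbb R\to\mathbb R$ such that, for every $\theta$, the variable $T(\theta,\xi)$ has the positive Lebesgue density $q_\theta$ in (1), and $\psi(T(\theta,\xi))$ has density $\pi_\theta$.*

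The lemma asks for no continuity of $\psi$, and none of $q_\theta(t)$ in $t$. This is the source of the simplification. A sequential construction needs continuity in a coordinate only because later coordinates are conditioned on it. If the whole discrete block is produced from one scalar, drawn last, then nothing is conditioned on that scalar, and its density may jump at every cell boundary.

## 4 Universality theory

We first recover the theorem of Shen et al. (2026), and then weaken its conditions on the continuous block. Appendix A contains the proofs.

### 4.1 Continuous map $g$ for outcomes of any type

The following is Condition 3 of Shen et al. in our notation. It reduces to their Condition 1 when $k_2=0$ and to their Condition 2 when $k_1=0$.

**Condition 1 (Positive continuous density and interior cells).**

1. Each $p_d$ is a continuous function from $\mathcal X\times\mathbb R^{k_1}$ to $(0,\infty)$.
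2. The marginals $f_0,\dots,f_{k_1}$ are finite and continuous.
3. Each cell $A_d$ has nonempty interior.

**Theorem 1 (Representation; Shen et al., 2026, Theorems 1, 3 and 4).** *Under Condition 1, there is a continuous map $g:\mathcal X\times\mathbb R^k\to\mathbb R^k$ such that, for $\varepsilon\sim\mathcal N(0,I_k)$ independent of $X$,*

$$
\big(X,h(g(X,\varepsilon))\big)\overset d=(X,Y).
$$

The proof applies Lemma 1 with $\psi$ equal to the identity for each continuous coordinate, which is Rosenblatt's construction. It then applies the lemma once with $\psi=h_D\circ\gamma$, where $\gamma$ is a polygonal curve through the cells. This one application replaces the bumps, the background, their weights, the verification of the latent marginals and the second multivariate quantile construction.

The proof uses only that the cells are nonempty. Part 3 of Condition 1 can therefore be replaced by surjectivity of $h_D$, which is also necessary, since every value of $D$ has positive probability. In addition, the discrete block uses just one noise coordinate, whatever the value of $k_2$.

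### 4.2 Continuous map $g$ with scalar noise

A curve that fills $\mathbb R^k$ lets us reweight both blocks at once. Nothing is then conditioned on any coordinate of the outcome, so no continuity in the outcome is needed.

**Condition 2 (Continuity in the covariates only).**

1. $Y$ given $X=x$ has a probability density $\pi_x:\mathcal Y\to(0,\infty)$ with respect to $\mu$, defined for every $x$, and $x\mapsto\pi_x(y)$ is continuous for each $y$.
2. Each cell $A_d$ has positive Lebesgue measure.

Condition 1 implies Condition 2, with $\pi_x(w,d)=p_d(x,w)/f_0(x)$. The converse fails even for continuous densities without covariates. The density on $\mathbb R^2$ proportional to $\exp(-|w_1|-|w_1|^{1/2}|w_2|)$ is positive and continuous, but its first marginal is infinite at zero.

The curve we need is a variant of the measure-preserving curves of Peano (1890) and Hilbert (1891); see Schoenfeld (1975) for a general theory. For completeness we construct it, using the contraction method of Hutchinson (1981).

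**Lemma 2 (Space-filling curve).** *There is a continuous map $\Gamma:\mathbb R\to\mathbb R^k$ such that the law of $\Gamma(\xi)$ has the same null sets as Lebesgue measure.*

A single application of Lemma 1, with $\psi=h\circ\Gamma$, now gives the following result, which also contains Theorem 1.

**Theorem 2 (Scalar-noise representation).** *Under Condition 2, there is a continuous map $g:\mathcal X\times\mathbb R\to\mathbb R^k$ such that, for $\xi\sim\mathcal N(0,1)$ independent of $X$,*

$$
\big(X,h(g(X,\xi))\big)\overset d=(X,Y).
$$

*Moreover, $g(x,\xi)$ has a positive Lebesgue density on $\mathbb R^k$ for every $x$.*

By the last assertion, changing the link on a null set has no effect. Both theorems therefore also hold for links that are only Lebesgue measurable.

## 5 Discussion

We have derived the universality of generalized engression from a change of measure on the real line. Three points clarify the scope of the construction.

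(i) *The training perturbation.* Shen et al. (2026) also observe that, for their standard links and a Gaussian perturbation $\eta$, one has $h(g(X,\varepsilon)+\sigma_0\eta)\to h(g(X,\varepsilon))$ almost surely as $\sigma_0\downarrow0$. This remains true here. Those links are continuous outside finitely many hyperplanes, which the generator of Theorem 2 avoids almost surely because it has a density. For Theorem 1, choose the vertices of $\gamma$ off the hyperplanes. The curve then meets them at finitely many times, and these times have probability zero under (1).

(ii) *Positivity.* This assumption cannot simply be dropped. For the ordinal link with three levels, a continuous generator that reaches the first and third levels sends a nonempty open set of noise values to the second. The probabilities $(\frac12,0,\frac12)$ are therefore not representable.

(iii) *Smoothness.* For $k\ge2$, the generator of Theorem 2 cannot be locally Lipschitz in the noise, since its image would then be a null set. The polygonal generator of Theorem 1 is the more natural starting point for approximation rates, which we have not studied.

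## References

Blumenthal, R. M. and Corson, H. H. (1970). On continuous collections of measures. *Annales de l'Institut Fourier*, 20(2), 193–199.

Blumenthal, R. M. and Corson, H. H. (1972). On continuous collections of measures. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2.

Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77, 509–579.

Hilbert, D. (1891). Über die stetige Abbildung einer Linie auf ein Flächenstück. *Mathematische Annalen*, 38, 459–460.

Hutchinson, J. E. (1981). Fractals and self similarity. *Indiana University Mathematics Journal*, 30, 713–747.

Hwang, S., Tan, K. M. and Zhu, J. (2026). Mixed engression: Distributional regression for multivariate mixed-type responses. arXiv:2610.32850.

Jost, J., Kell, M. and Rodrigues, C. S. (2015). Representation of Markov chains by random maps: Existence and regularity conditions. *Calculus of Variations and Partial Differential Equations*, 54. arXiv:1207.5003.

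Kallenberg, O. (1997). *Foundations of Modern Probability*. Springer.

Kifer, Y. (1986). *Ergodic Theory of Random Transformations*. Birkhäuser.

Llorens-Terrazas, J. and Meitz, M. (2026). Generative predictive distributions for time series. arXiv:2606.16773.

Peano, G. (1890). Sur une courbe, qui remplit toute une aire plane. *Mathematische Annalen*, 36, 157–160.

Perekrestenko, D., Müller, S. and Bölcskei, H. (2020). Constructive universal high-dimensional distribution generation through deep ReLU networks. arXiv:2006.16664.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 470–472.

Schoenfeld, A. H. (1975). Continuous measure-preserving maps onto Peano spaces. *Pacific Journal of Mathematics*, 58(2).

Shen, X., Guo, Z. and Bach, F. (2026). Generalized engression models. arXiv:2610.01823.

Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society, Series B*, 87.

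## Appendix A. Proofs

### A.1 Proof of Lemma 1

Since $\psi(\xi)$ has density $r$, every measurable $C\subseteq S$ satisfies

$$
\int_{\psi^{-1}(C)}q_\theta(t)\,dt=\int_C\frac{\pi_\theta}{r}\,r\,dm=\int_C\pi_\theta\,dm .
$$

Thus $q_\theta$ is a positive probability density, and $\psi$ carries it to $\pi_\theta$.

The distribution function $F_\theta$ of $q_\theta$ is an increasing bijection from $\mathbb R$ to $(0,1)$. If $\theta_n\to\theta$, then $q_{\theta_n}\to q_\theta$ pointwise. Fatou's lemma on $(-\infty,t]$ gives $\liminf F_{\theta_n}(t)\ge F_\theta(t)$, and on $(t,\infty)$ it gives $\limsup F_{\theta_n}(t)\le F_\theta(t)$. Hence $F_\theta(t)$ is continuous in $\theta$ for each $t$.

Set $T(\theta,e)=F_\theta^{-1}(\Phi(e))$. Since $\Phi(\xi)$ is uniform, $T(\theta,\xi)$ has density $q_\theta$. For each $t$, the sets

$$
\{T<t\}=\{(\theta,e):\Phi(e)<F_\theta(t)\},\qquad \{T>t\}=\{(\theta,e):\Phi(e)>F_\theta(t)\}
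$$

are open, so $T$ is continuous. ∎

### A.2 Proof of Theorem 1

The conditional density of $Y$ given $X=x$ factors as

$$
\frac{p_d(x,w)}{f_0(x)}=\Bigg(\prod_{j=1}^{k_1}\frac{f_j(x,w_{\le j})}{f_{j-1}(x,w_{<j})}\Bigg)\,\frac{p_d(x,w)}{f_{k_1}(x,w)}.\tag{2}
$$

By Tonelli's theorem, the $j$th factor is a probability density in $w_j$, with parameter $\theta=(x,w_{<j})$. The last factor is a probability vector in $d$, with parameter $\theta=(x,w)$. By Condition 1, all factors are positive and continuous in their parameters.

For the $j$th factor, let $T_j$ be the map given by Lemma 1 with $\psi(t)=t$ and $r=\phi$.

For the last factor, pick points $z_1,\dots,z_N$, one in each cell. Let $\gamma:\mathbb R\to\mathbb R^{k_2}$ be the continuous curve that equals $z_i$ on $[2i,2i+1]$, is linear between these intervals, and is constant before the first and after the last. Then $r(d)=\mathbb P\{h_D(\gamma(\xi))=d\}>0$ for every $d$. Let $T_D$ be the map given by Lemma 1 with $\psi=h_D\circ\gamma$ and counting measure on $\mathcal D$.

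For $e\in\mathbb R^k$, define successively

$$
w_j=T_j\big((x,w_{<j}),e_j\big)\quad(1\le j\le k_1),\qquad g(x,e)=\Big(w,\ \gamma\big(T_D((x,w),e_{k_1+1})\big)\Big).
$$

The second component is omitted if $k_2=0$; otherwise $k_1+1\le k$, so the coordinate $e_{k_1+1}$ is available. The map $g$ is a composition of continuous maps.

With $e=\varepsilon$, each step uses a new independent Gaussian coordinate. Given the preceding outputs, each coordinate $w_j$, and then the discrete value, therefore has the corresponding factor of (2) as its conditional density. So $h(g(x,\varepsilon))$ has density (2) for every $x$. Since $\varepsilon$ is independent of $X$, which has density $f_0$, the pair $(X,h(g(X,\varepsilon)))$ has density $p_d(x,w)$. ∎

### A.3 Proof of Lemma 2

*Step 1: a curve in the cube.* Write $\mathbf 1=(1,\dots,1)$, and $\odot$ for the coordinate-wise product. List the $M=2^k$ vectors of $\{-1,1\}^k$ as $s_1,\dots,s_M$, with $s_1=-\mathbf 1$ and $s_M=\mathbf 1$. On $[0,1]$, put

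$$
\tau_1(v)=1-v,\qquad \tau_j(v)=1-|1-2v|\quad(1<j<M),\qquad \tau_M(v)=v.
$$

Let $\mathcal C$ be the set of continuous maps $P:[0,1]\to[0,1]^k$ with $P(0)=0$ and $P(1)=\mathbf 1$. It is nonempty and complete in the uniform metric. For $P\in\mathcal C$, define

$$
(HP)\Big(\frac{j-1+v}{M}\Big)=\frac{\mathbf 1+s_j\odot P(\tau_j(v))}{2},\qquad 1\le j\le M,\quad 0\le v\le1 .
$$

Adjacent pieces meet at $\mathbf 1/2$, and $HP$ runs from $0$ to $\mathbf 1$ inside the cube. Thus $H$ maps $\mathcal C$ to itself. It halves distances, so it has a fixed point $P$.

*Step 2: its law.* Let $U$ be uniform on $[0,1]$. Each $\tau_j$ preserves the uniform law. The equation $P=HP$ therefore shows that the law of $P(U)$ is invariant under the random map $z\mapsto(\mathbf 1+s\odot z)/2$, where $s$ is an independent uniform sign vector.

The uniform law on the cube is also invariant, because the $M$ possible maps send the cube affinely onto its $M$ subcubes of side $1/2$. Apply the same $n$ independent random maps to a draw from each of the two laws. The laws are unchanged, and the resulting points differ by at most $2^{-n}$ in every coordinate. Letting $n\to\infty$ shows that $P(U)$ is uniform on the cube.

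*Step 3: the whole space.* With $a_n=(-2)^n$, define the continuous curve

$$
\Gamma(n+u)=a_n\mathbf 1+(a_{n+1}-a_n)P(u),\qquad n\in\mathbb Z,\quad 0\le u\le1 .
$$

It carries Lebesgue measure on $[n,n+1]$ to the uniform law on the cube with opposite corners $a_n\mathbf 1$ and $a_{n+1}\mathbf 1$. These cubes cover $\mathbb R^k$. Hence a Borel set $C\subseteq\mathbb R^k$ is null if and only if $\Gamma^{-1}(C)$ is null, which is equivalent to $\mathbb P\{\Gamma(\xi)\in C\}=0$. ∎

### A.4 Proof of Theorem 2

For a Borel set $C\subseteq\mathcal Y$ with sections $C_d=\{w:(w,d)\in C\}$, we have $h^{-1}(C)=\bigcup_d C_d\times A_d$. Every cell has positive measure, so this set is Lebesgue-null exactly when $\mu(C)=0$. By Lemma 2, the law of $h(\Gamma(\xi))$ therefore has the same null sets as $\mu$. The Radon–Nikodym theorem gives it a density $r$, which can be chosen with values in $(0,\infty)$.

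Apply Lemma 1 with $\Theta=\mathcal X$, $(S,m)=(\mathcal Y,\mu)$ and $\psi=h\circ\Gamma$, and set

$$
g(x,e)=\Gamma(T(x,e)).
$$

This map is continuous, and $h(g(x,\xi))$ has density $\pi_x$ for every $x$. Independence of $\xi$ and $X$ gives the equality of the joint laws.

Finally, $T(x,\xi)$ has a positive density on $\mathbb R$. The law of $g(x,\xi)$ thus has the same null sets as that of $\Gamma(\xi)$, and so it has a positive Lebesgue density. ∎
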